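# When Are Block-$k$ Minima Global? Tight Block Size and Smoothing Thresholds for Sparse $\ell_1$ Regression with Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing followed by block coordinate search is a natural way to minimize a nonsmooth loss under a sparsity constraint. The search stops at points that no change of $k$ coordinates can improve, but existing theory does not say how good these points are as a function of $k$ and the smoothing parameter $\mu$. This paper answers the question for $s$-sparse $\ell_1$ regression with an $m\times n$ standard Gaussian design. All results hold with high probability.

Let $m\ge s^{1+a}$ for a fixed $a>0$, and let $n\ge m$ be a sufficiently large fixed power of $s$. For noiseless measurements of a unit-norm signal, spurious block-$k$ minima can occur exactly when
$$k\lesssim s^3/m^2\qquad\text{and}\qquad \mu\lesssim (s/m)^{3/2}\sqrt{\log s}.$$
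Both thresholds are determined up to constant factors. Under Gaussian noise we determine the worst estimation error of a block-$k$ minimum, provided that $\mu$ and the signal norm are at most the noise level and this error is polynomially above the statistical rate.

When instead a small fraction $\eta\gtrsim\sqrt{s\log(mn)/m}$ of the responses is corrupted adversarially, the critical block size is of order $\eta^2s$, however large $m$ is. Nevertheless, exact minimization over pairs of coordinates, with $\mu$ decreased geometrically, converges linearly to the global optimum of the nonsmooth problem at sparsity $s$.

## 1 Introduction

We study sparsity constrained $\ell_1$ regression:
$$\min_{x\in\mathbb R^n}\ F_0(x)\triangleq\tfrac1m\|Ax-b\|_1\quad\text{s.t.}\quad\|x\|_0\le s.\tag{1}$$
This is the basic model of robust sparse regression. Apart from a ridge term, it is also the first test problem of Yuan (2024). That paper smooths the loss with a parameter $\mu>0$ and then searches combinatorially over blocks of $k$ coordinates. Its main claim is that this produces stronger stationary points than hard thresholding does.

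The available bounds do not measure this advantage. For an $L_F$-Lipschitz objective with optimum $\bar x$, they contain an irreducible error of $L_F\|\bar x\|$ for hard thresholding (Liu et al., 2019; Yuan, 2024) and $3L_F\|\bar x\|$ for block search (Yuan, 2024). The zero vector meets both bounds, and neither error term depends on $k$ or $\mu$.

For smooth losses much more is known. Beck & Eldar (2013) introduced coordinate-wise minima. Yuan et al. (2020) and Hazimeh & Mazumder (2020) extended them to hierarchies indexed by the block size. Fujii (2020) and Axiotis & Sviridenko (2021) bound the quality of local search in terms of a restricted condition number. The closest result to ours is that of Gamarnik & Zadik (2022): for least squares with a Gaussian design and sufficiently large nonzero coefficients, single swaps succeed with $O(s\log n)$ samples.

For nonsmooth losses, it is classical that coordinate descent can stall at a kink (Tseng, 2001; Wu & Lange, 2008). Wang et al. (2026) show that a nonsmooth empirical risk can have spurious local minima even when its population landscape is benign. Penalized and thresholded subgradient estimators have statistical guarantees (Dalalyan & Thompson, 2019; Shen et al., 2023; Chen et al., 2026). Lower bounds on the bandwidth appear as sufficient conditions in smoothed quantile regression (He et al., 2023). None of these results describes block-$k$ minima.

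Three questions therefore remain. ***(i)*** How large must $k$ be before every block-$k$ minimum is global? ***(ii)*** Does smoothing change the answer? ***(iii)*** Can block search reach the global optimum with no irreducible error?

**Table 1.** Orders of the thresholds, up to constant factors. Below both, some signals have bad block-$k$ minima. Above either, no signal does. Corollary 3.6 gives the precise conditions.

| Responses | Bad minimum | Block size $k$ | Smoothing $\mu$ |
|---|---|---|---|
| Noiseless, unit signal | any spurious one | $s^3/m^2$ | $(s/m)^{3/2}\sqrt{\log s}$ |
| Noise level $1$, signal norm $\le1$ | error $\gtrsim r$ | $s^3/(mr)^2$ | $(s/m)^{3/2}\sqrt{\log s}/r$ |
| Fraction $\eta$ corrupted, unit signal | error $>\mu$ | $\eta^2s$ | between $\eta^2$ and $\eta^2\log(e/\eta)$ |

**Contributions.** ***(i)*** We bound the error of every block-$k$ minimum, simultaneously for all $k$ and $\mu$ (Theorem 3.4). ***(ii)*** We construct block-$k$ minima that miss the entire true support and match this bound in the regimes of Table 1 (Theorem 3.5). ***(iii)*** We prove global linear convergence for pairwise search with gradually decreasing smoothing (Theorem 4.1).

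For example, take $m=s^{5/4}$ noiseless measurements, far more than recovery requires. As $\mu\to0$, blocks of size about $\sqrt s$ are needed. With $\mu$ of order $s^{-3/8}\sqrt{\log s}$, pairs suffice.

**Notations.** The rows of $A$ are $a_i$, and $A_{I,S}$ is the submatrix with rows $I$ and columns $S$. We write $A_S$ for a set of columns. The vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere. The norm $\|\cdot\|$ is Euclidean, and $\|v\|_{(2s)}\triangleq\max_{|S|\le 2s}\|v_S\|$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences.

## 2 Smoothing Block Coordinate Descent

The Moreau envelope of the absolute value is the Huber function $h_\mu$. It equals $y^2/(2\mu)$ for $|y|\le\mu$ and $|y|-\mu/2$ otherwise. Let $\psi\triangleq h_\mu'$ and
$$F_\mu(x)\triangleq\frac1m\sum_{i=1}^mh_\mu(\langle a_i,x\rangle-b_i).$$
Up to the factor $1/m$, this is the smoothed objective of Yuan (2024) for Problem (1). We make two assumptions throughout.

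**Assumption 2.1.** The entries of $A$ and of $\xi\in\mathbb R^m$ are independent standard Gaussians, and
$$b=Ax^\natural+\sigma\xi+o,\qquad \|x^\natural\|_0\le s,\quad\sigma\ge0,\quad\|o\|_0\le\eta m.$$
The corruption $o$ may depend on $A$ and $\xi$.

**Assumption 2.2.** We have $2\le k\le s\le n/2$ and $\delta\le c_0$, where $c_0$ is a sufficiently small absolute constant and
$$L\triangleq\log(mn),\qquad\varepsilon\triangleq\sqrt{sL/m},\qquad\delta\triangleq\varepsilon+\eta\log\tfrac e\eta,\qquad\nu\triangleq\varepsilon^2+\eta\log\tfrac e\eta .$$

**Algorithm 1: Pairwise descent with continuation.**

> Input: a feasible point $x^0$, a parameter $\mu_0>0$, and a stage length $N$.
>
> For $p=0,1,2,\dots$
>
> (S1) Set $\mu=2^{-p}\mu_0$ and $x=x^p$.
>
> (S2) Repeat $N$ times: replace $x$ by a minimizer of $F_\mu$ among the feasible points that differ from $x$ in at most two coordinates.
>
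> (S3) Set $x^{p+1}=x$.

**Remarks.** ***(i)*** One step of (S2) solves $O(n^2)$ convex piecewise quadratic problems in at most two variables. ***(ii)*** The method minimizes the smoothed loss itself on each block. SPGM-BCD (Yuan, 2024) minimizes a quadratic majorizer, and Theorem 3.5(d) shows that the difference matters.

## 3 Smooth and Optimality Analysis

### 3.1 Smooth Analysis

For a point $x$, define
$$e\triangleq x-x^\natural,\qquad r\triangleq\|e\|,\qquad\tau\triangleq r+\sigma+\mu,\qquad\theta\triangleq r/\tau,\qquad g\triangleq\nabla F_\mu(x).$$
Also define
$$\mathcal D(x,v)\triangleq F_\mu(x+v)-F_\mu(x)-\langle g,v\rangle,\qquad\omega(t)\triangleq\min\{t^2/\mu,\ t\}.$$

**Lemma 3.1.** (Proof in Appendix B.1) There are an absolute constant $K\ge2$ and an event $\mathcal E$ of probability at least $1-e^{-sL}$ on which the following holds. Take any $x^\natural$, $o$, $\mu>0$, and any $x$ with $\|e\|_0\le2s$. Set $\rho\triangleq\mu^{-1}\mathbb P(|\mathcal N(0,r^2+\sigma^2)|\le\mu)$, so that $c/\tau\le\rho\le\min\{C/\tau,1/\mu\}$. Then:

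**(a)** $\|g-\rho e\|_{(2s)}\le C\delta$.

**(b)** Let $1\le J\le\log(e/\delta)$. If the nonzero vectors $v_1,\dots,v_J$ have norms at most $t$ and disjoint supports of total size at most $2s$, then
$$\frac1J\sum_{j=1}^J\mathcal D(x,v_j)\le K^J\rho t^2+\frac{K\nu}{J}\,\omega(t).\tag{2}$$

**Remarks.** The worst-case curvature of $F_\mu$ is of order $1/\mu$. In (2), the only term that can blow up as $\mu\to0$ with $r$ fixed carries the small factor $\nu/J$. Averaging over $J$ moves is what removes a logarithm from the thresholds.

The next lemma is deterministic.

**Lemma 3.2.** (Proof in Appendix B.2) Let $x$ be feasible, and let every column of $A$ have squared norm at most $2m$. Let $0<\rho\le1/\mu$, $\Delta>0$, $K\ge1$, $0\le\nu'\le\Delta$, and let $J\ge1$ be an integer. Suppose that $\|g-\rho e\|_{(2s)}\le\Delta$, and that (2) holds with $\nu'$ in place of $\nu$ for families of one vector and of $J$ vectors. If
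$$\rho r\ge48\Big[(2K)^J\Delta+\frac{K\nu'}{J}\min\Big\{\sqrt{\frac sk},\ \frac{\Delta}{\rho\mu}\Big\}\Big],\tag{3}$$
then a feasible change of at most $k$ coordinates decreases $F_\mu$ by at least $\mu\Delta^2/(4s)$.

### 3.2 Optimality Analysis

**Definition 3.3.** (Block-$k$ Minimum) A feasible $x$ is a *block-$k$ minimum* if $F_\mu(x+v)\ge F_\mu(x)$ whenever $\|v\|_0\le k$ and $x+v$ is feasible. It is *majorized block-$k$ stationary* if $\langle g,v\rangle+\|Av\|^2/(2m\mu)\ge0$ for all such $v$.

Every block-$k$ minimum is majorized block-$k$ stationary. The latter condition implies block-$k$ stationarity in the sense of Yuan (2024), whose model adds nonnegative proximal terms. Our negative results therefore cover all three notions. Our positive results concern block-$k$ minima.

**Theorem 3.4.** (Proof in Appendix B.3) ***Error of All Block-$k$ Minima.*** On $\mathcal E$, the following holds for all $x^\natural$, $o$, $k$ and $\mu>0$.

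**(a)** Every block-$k$ minimum satisfies $\tau\le2(\|x^\natural\|+\sigma+\mu)$. It also satisfies either $\theta\le C\delta$ or
$$\theta\log\frac\theta\delta\le C\nu\min\Big\{\sqrt{\frac sk},\ \frac{\delta\tau}\mu\Big\}.\tag{4}$$

**(b)** Let $\sigma=\eta=0$ and $\kappa\triangleq\varepsilon^2/\log(1/\varepsilon)$. If $k\ge Cs\kappa^2$ or $\mu\ge C\varepsilon\kappa\|x^\natural\|$, then $x^\natural$ is the only block-$k$ minimum.

For the converse, consider a *flat* signal $x^\natural=R\,\mathbf 1_T/\sqrt s$ with $|T|=s$. Put
$$\tau_0\triangleq\sqrt{R^2+\sigma^2},\qquad\theta_0\triangleq R/\tau_0 .$$
A *trap* is a block-$k$ minimum whose support is disjoint from $T$. Its error is at least $R$.

**Theorem 3.5.** (Proof in Appendix B.4) ***Existence of Traps.*** There is an absolute exponent $p_0$ with the following property. Fix $k$, $\mu>0$, and a flat signal with $\theta_0\ge\varepsilon$. Each statement below holds with probability at least $1-C/s$.

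**(a)** Let $\eta=0$ and $\mu\le\tau_0m^{-5}$. Fix any $S\subseteq T^c$ with $|S|=s$. If $\theta_0\le c\frac sm\sqrt{s/k}$, then the minimizer of $F_\mu$ over vectors supported on $S$ is a trap.

**(b)** Let $\eta=0$ and $n\ge s^{p_0}$. A trap exists if
$$\theta_0\le c\,\frac sm\min\Big\{\sqrt{\frac sk},\ \frac{\varepsilon\tau_0}\mu\Big\}.$$

**(c)** Let $\eta\ge C\varepsilon$. Some admissible corruption creates a trap if
$$\theta_0\le c\,\eta\min\Big\{\sqrt{\frac sk},\ \frac{\eta\tau_0}\mu\Big\}.$$

**(d)** Let $\eta=0$ and $n\ge\max\{m,s^{p_0}\}$. If $\theta_0\le c\varepsilon\tau_0/\mu$, then some point with support disjoint from $T$ is majorized block-$k'$ stationary for every $k'\le n$.

**Remarks.** ***(i)*** In the regime of Part (a), almost every completely wrong support carries a trap. ***(ii)*** Part (d) has no restriction on the block size. When $\mu$ is small, larger blocks cannot repair the majorized condition.

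**Corollary 3.6.** (Proof in Appendix B.5) ***Matching Thresholds.*** In (a) and (b), fix $a>0$ and $p\ge p_0$, let $s$ be large, and assume
$$s^{1+a}\le m\le n,\qquad s^{p_0}\le n\le s^p.$$
Constants in these two parts may depend on $a$ and $p$. Each assertion holds with probability at least $1-C/s$.

**(a)** Let $\sigma=\eta=0$ and $\|x^\natural\|=1$. Put $k_\star\triangleq s^3/m^2$ and $\mu_\star\triangleq(s/m)^{3/2}\sqrt{\log s}$. If $k\ge Ck_\star$ or $\mu\ge C\mu_\star$, then $x^\natural$ is the only block-$k$ minimum. If $k\le ck_\star$ and $\mu\le c\mu_\star$, then a flat signal has a trap.

**(b)** Let $\eta=0$ and $\mu\le\sigma$. Suppose that
$$\Theta\triangleq\min\Big\{1,\ \frac{s^{3/2}}{m\sqrt k},\ \frac{s\,\varepsilon\sigma}{m\mu}\Big\}\ge s^a\varepsilon.$$
For every signal of norm at most $\sigma$, all block-$k$ minima have error at most $C\sigma\Theta$. A flat signal of norm $c\sigma\Theta$ has a trap.

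**(c)** Let $\sigma=0$, $\eta\ge C\varepsilon$ and $\|x^\natural\|=1$. If $k\ge C\eta^2s$ or $\mu\ge C\eta^2\log(e/\eta)$, then all block-$k$ minima have error at most $\mu$. If $k\le c\eta^2s$ and $\mu\le c\eta^2$, then some corruption creates a trap for a flat signal.

**Remarks.** The exponents in (a) have a simple informal explanation. The best fit on any support places at least $s$ residuals in the kink of the loss. These resist a move $v$ by about $(s/m)\,\omega(\|v\|)$. Inserting $k/2$ true coordinates gains about $\sqrt{k/s}\,\|v\|$, and comparing the two gives $k_\star$. Smoothing makes short moves cheap. However, each insertion forces the deletion of a wrong coefficient, which can have size $\sqrt{\log n/m}$. This minimum move length gives $\mu_\star$.

## 4 Convergence Analysis

Traps arise when $\mu$ is small compared with the current error. Algorithm 1 keeps the error at most a constant multiple of $\mu$.

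**Theorem 4.1.** (Proof in Appendix C) ***Global Convergence.*** Let $\mu_0\ge\|x^0-x^\natural\|$ and $N\ge Cs/\delta^2$. On $\mathcal E$ we have:

**(a)** $\|x^{p+1}-x^\natural\|\le C\delta\,2^{-p}\mu_0$ for every $p$ with $2^{-p}\mu_0\ge\sigma$.

**(b)** If $\sigma=0$, then $x^\natural$ is the unique global minimizer of Problem (1), and for all $p\geq 0$,
$$F_0(x^{p+1})-F_0(x^\natural)\le C\delta\,2^{-p}\mu_0 .$$

**Remarks.** ***(i)*** The choice $N=Cm$ always suffices. ***(ii)*** Part (b) has no irreducible error, does not relax the sparsity level, and needs no lower bound on the nonzero coefficients. ***(iii)*** If $\sigma>0$, stopping at $\mu\asymp\sigma$ gives error $O(\sigma\delta)$. Rates of this kind are known for other estimators (Dalalyan & Thompson, 2019). The point here is that pairwise search attains them, although for a fixed small $\mu$ it can need blocks of size proportional to $s$.

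## 5 Conclusions

For sparse $\ell_1$ regression with Gaussian designs, bad block-$k$ minima can be removed by enlarging the blocks or by keeping enough smoothing. We determined how much of either is needed. Smoothing is far cheaper, because it lets pairwise search succeed.

The results have several limits. They concern independent Gaussian entries and no ridge term. Without corruptions, the matching lower bound on $\mu$ needs $n\ge s^{p_0}$. When $m\asymp s\log n$, the bounds on $k$ differ by a factor of order $\log^2n$. With corruptions, the bounds on $\mu$ differ by a factor $\log(e/\eta)$.

## References

- Achlioptas, D. and Coja-Oghlan, A. Algorithmic barriers from phase transitions. *FOCS*, 2008.
- Axiotis, K. and Sviridenko, M. Sparse convex optimization via adaptively regularized hard thresholding. *JMLR*, 2021.
- Beck, A. and Eldar, Y. C. Sparsity constrained nonlinear optimization: optimality conditions and algorithms. *SIAM J. Optim.*, 2013.
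- Chen, X., Fu, O., Tu, J., and Zhang, Y. Subgradient methods for nonsmooth sample average approximation. arXiv:2611.02534, 2026.
- Dalalyan, A. and Thompson, P. Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's M-estimator. *NeurIPS*, 2019.
- El Karoui, N., Bean, D., Bickel, P., Lim, C., and Yu, B. On robust regression with high-dimensional predictors. *PNAS*, 2013.
- Fujii, K. Approximation guarantees of local search algorithms via localizability of set functions. *ICML*, 2020.
- Gamarnik, D. and Zadik, I. Sparse high-dimensional linear regression. Estimating squared error and a phase transition. *Ann. Statist.*, 2022.
- Hazimeh, H. and Mazumder, R. Fast best subset selection: coordinate descent and local combinatorial optimization algorithms. *Oper. Res.*, 2020.
- He, X., Pan, X., Tan, K. M., and Zhou, W.-X. Smoothed quantile regression with large-scale inference. *J. Econometrics*, 2023.
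- Ingster, Y., Tsybakov, A., and Verzelen, N. Detection boundary in sparse regression. *Electron. J. Stat.*, 2010.
- Komlós, J., Pach, J., and Woeginger, G. Almost tight bounds for $\varepsilon$-nets. *Discrete Comput. Geom.*, 1992.
- Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.
- Liu, D., Li, S., and Shen, Y. One-bit compressive sensing with projected subgradient method under sparsity constraints. *IEEE Trans. Inf. Theory*, 2019.
- Shen, Y., Li, J., Cai, J.-F., and Xia, D. Computationally efficient and statistically optimal robust high-dimensional linear regression. Preprint, 2023.
- Tseng, P. Convergence of a block coordinate descent method for nondifferentiable minimization. *J. Optim. Theory Appl.*, 2001.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Wang, P., Díaz, M., and Jiang, L. Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384, 2026.
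- Wu, T. T. and Lange, K. Coordinate descent algorithms for lasso penalized regression. *Ann. Appl. Stat.*, 2008.
- Yuan, G. Smoothing proximal gradient methods for nonsmooth sparsity constrained optimization: optimality conditions and global convergence. *ICML*, 2024. arXiv:2104.13782.
- Yuan, G., Shen, L., and Zheng, W.-S. A block decomposition algorithm for sparse optimization. *KDD*, 2020.

# Appendix

Appendix A collects auxiliary lemmas. Appendices B and C prove the results of Sections 3 and 4.

## A Some Useful Lemmas

Besides Gaussian concentration, we use two standard facts.

First, $M$ affine functions on $\mathbb R^d$ realize at most $(2M+1)^d$ sign patterns.

Second, let $I$ be a fixed set of rows, let $\phi_i$ be fixed $1$-Lipschitz functions, and let $V$ be a symmetric set of unit vectors with Gaussian width $w(V)$. Symmetrization, contraction and concentration (Ledoux & Talagrand, 1991) give, with probability at least $1-e^{-y}$,
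$$\sup_{v\in V}\Big|\sum_{i\in I}\big(\phi_i(\langle a_i,v\rangle)-\mathbb E\,\phi_i(\langle a_i,v\rangle)\big)\Big|\le C\sqrt{|I|}\,\big(w(V)+\sqrt y\big).\tag{5}$$

**Lemma A.1.** Let $B(y,z)\triangleq h_\mu(y+z)-h_\mu(y)-\psi(y)z\ge0$.

**(a)** $B(y,z)\le\min\{z^2/(2\mu),2|z|\}$, and $B(y,z)=0$ if $|y|>\mu+|z|$.

**(b)** If $|y|\le\mu/2$, or if $|y|\le\mu$ and $yz\le0$, then $B(y,z)\ge\omega(|z|)/4$.

**(c)** Let $t>0$, $u=\max\{\mu,t\}$, $|y|\le u$, and $\chi\in\{\pm1\}$ with $\chi y\le0$. Then $B(y,tz)\ge(t^2/u)(\chi z-2)_+$.

*Proof.* We have $B(y,z)=\int_0^z(\psi(y+p)-\psi(y))\,dp$, which gives (a). For (b), assume $z\ge0$ by symmetry. The integrand is then at least $\min\{p/\mu,1/2\}$. For (c), assume $\chi=1$ and consider $p\ge2t$. The integrand is at least $t/\mu$ if $\mu\ge t$, and at least $1$ if $\mu<t$. ∎

**Lemma A.2.** With probability at least $1-e^{-2sL}$:

**(a)** $\|(A^{\mathsf T}A/m-I_n)v\|_{(2s)}\le C\varepsilon\|v\|$ for every $2s$-sparse $v$. In particular, $\frac m2\|v\|^2\le\|Av\|^2\le2m\|v\|^2$.

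**(b)** For every nonempty $I\subseteq[m]$ and all unit vectors $v_1,\dots,v_J$ with disjoint supports of total size at most $2s$,
$$\sum_{i\in I}\sum_{j\le J}\langle a_i,v_j\rangle^2\le C\Big(J|I|+|I|\log\frac{em}{|I|}+sL\Big).$$

*Proof.* Part (a) is the Gaussian restricted isometry property (Vershynin, 2018).

For (b), fix $I$ and the supports $S_j$. The left side is at most $Y^2\triangleq\sum_j\|A_{I,S_j}\|_{\rm op}^2$. The variable $Y$ is $1$-Lipschitz in $A$, and $\mathbb EY^2\le C(J|I|+s)$. Apply Gaussian concentration and a union bound. There are at most $(em/q)^q$ sets $I$ of size $q$ and at most $e^{CsL}$ families of supports. ∎

The next lemma uses a long ghost sample, as in Komlós et al. (1992).

**Lemma A.3.** Let $X_1,\dots,X_m$ be i.i.d. and let $H$ be an integer. Let $\mathcal F$ be a class of functions with $1\le e^f\le H/8$ that has at most $P$ distinct restrictions to any $mH$ points. With probability at least $1-e^{-y}$, every $f\in\mathcal F$ satisfies
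$$\sum_if(X_i)\le4m\,\mathbb E(e^f-1)+\log P+y .$$

*Proof.* Put $\phi=4(e^f-1)/H\le1/2$. Then
$$e^{f+\phi}-1=(e^f-1)+e^f(e^\phi-1)\le H\phi .$$
Take independent copies $X_{il}$ for $l\le H$, with $X_{i1}=X_i$. By Jensen's inequality,
$$\mathbb E\exp\sup_f\Big[\sum_if(X_i)-4m\mathbb E(e^f-1)\Big]\le\mathbb E\sup_f\prod_i\exp\Big[(f+\phi)(X_{i1})-\sum_{l\le H}\phi(X_{il})\Big].$$

Condition on the $mH$ points, and permute each group $(X_{il})_{l\le H}$ independently and uniformly. For a fixed restriction of $f$, the $i$-th factor has mean at most $(1+\Sigma_i)e^{-\Sigma_i}\le1$, where $\Sigma_i=\sum_l\phi(X_{il})$. The right side is therefore at most $P$. Markov's inequality finishes the proof. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

Write $y_i=\langle a_i,e\rangle-\sigma\xi_i$ for the uncorrupted residuals. Let $\mathcal E$ be the intersection of the event of Lemma A.2 with the two events constructed below. Each of the three fails with probability at most $e^{-2sL}$.

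**(a)** Fix a unit vector $v$ and put $Z_i=\langle a_i,v\rangle$. Let $Y$ be the supremum, over $2s$-sparse $e$ and $u\in\mathbb R$, of
$$\sum_i\big(Z_i\operatorname{sign}(y_i-u)-\mathbb E[Z_i\operatorname{sign}(y_i-u)]\big).$$
For any data there are at most $e^{CsL}$ sign patterns. Symmetrization gives, for $\lambda>0$,
$$\mathbb Ee^{\lambda Y}\le e^{CsL}\,(\mathbb E\cosh2\lambda Z_1)^m=e^{CsL+2\lambda^2m}.$$
Hence, with the required probability, $Y\le Cm\varepsilon$ for all $v$ in a $1/2$-net of the unit sphere of every $2s$-dimensional coordinate subspace.

Now $\psi(y)=\frac1{2\mu}\int_{-\mu}^\mu\operatorname{sign}(y-u)\,du$, and Gaussian integration by parts gives $\mathbb E[a_i\psi(y_i)]=\rho e$. It follows that
$$\Big\|\frac1m\sum_ia_i\psi(y_i)-\rho e\Big\|_{(2s)}\le C\varepsilon.$$
By Cauchy–Schwarz and Lemma A.2(b), the corrupted rows change the gradient by at most $C\sqrt{\eta\nu}\le C\delta$ in this norm.

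**(b)** Put
$$u=\mu+t,\qquad Z_{ij}=\langle a_i,v_j\rangle/\|v_j\|,\qquad W_i=\sum_j(1+\lfloor|Z_{ij}|\rfloor)^2\le2J+2\|Z_i\|^2.$$
By Lemma A.1(a), row $i$ contributes at most $2\omega(t)W_i/m$ to $\sum_j\mathcal D(x,v_j)$. An uncorrupted row contributes nothing unless $|y_i|\le uW_i$. Since $u\,\omega(t)\le2t^2$, it suffices to show that the contributing rows have total weight
$$\sum W_i\le m\,(C^Ju/\tau+C\nu).\tag{6}$$

*Corrupted rows.* By Lemma A.2(b) and $J\le\log(e/\eta)$, their total weight is at most $Cm\nu$.

*Heavy rows.* Let $I=\{i:W_i>C_1L\}$. Since $J\le L$, Lemma A.2(b) gives $\sum_IW_i\le C(|I|L+sL)$. For a large constant $C_1$, the first term is at most half of the left side. Thus $\sum_IW_i\le CsL\le Cm\nu$.

*Remaining rows.* Apply Lemma A.3 to $X_i=(a_i,\xi_i)$, with $H=\lceil8e^{C_1L/16}\rceil$ and
$$f=\tfrac1{16}W\cdot\mathbf 1\{|y|\le uW,\ W\le C_1L\}.$$
Once the supports are fixed, the value of $f$ at a point is determined by the signs of $Z_j\pm p$ and $y\pm up$ for integers $0\le p\le C_1L$. These are affine in the at most $4s+1$ parameters $e$, $v_j/\|v_j\|$ and $u$. So $\log P\le CsL$, and (6) follows once we show that
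$$\mathbb E(e^f-1)\le C^Ju/\tau.\tag{7}$$

We have $e^{W/16}\le e^{J/8}e^{\|Z\|^2/8}$, and $Z$ is standard Gaussian in $\mathbb R^J$. Reweighting by $e^{\|Z\|^2/8}$ costs a factor $(4/3)^{J/2}$. It produces a centered Gaussian law under which $Z$ has covariance $\frac43I_J$ and $y$ has standard deviation $\varsigma\ge\sqrt{r^2+\sigma^2}$.

If $\varsigma>0$, write $Z=\alpha y/\varsigma+Z'$ with $Z'$ independent of $y$ and $\|\alpha\|^2\le4/3$. Splitting according to whether $|y|\ge\varsigma$ gives
$$\{|y|\le uW\}\subseteq\{uW\ge\varsigma\}\cup\{|y|\le Cu(J+\|Z'\|^2)\}.$$
Both events have probability at most $CJu/\varsigma$, the first by Markov's inequality and the second by independence. Therefore $\mathbb E(e^f-1)\le C^J\min\{1,u/\varsigma\}$, which is also valid for $\varsigma=0$. Since $u\ge\mu$, this implies (7). ∎

### B.2 Proof of Lemma 3.2

Choose $S\supseteq\operatorname{supp}x$ with $|S|=s$. If $|g_j|\ge\Delta/\sqrt s$ for some $j\in S$, then the step $-\mu g_j/2$ in coordinate $j$ decreases $F_\mu$ by at least $\mu g_j^2/4$, and we are done.

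Otherwise $\|g_S\|\le\Delta$, so $\|e_S\|\le2\Delta/\rho$. Let $M=\operatorname{supp}x^\natural\setminus S$ and $q=|M|$. Since $e$ is supported on $S\cup M$,
$$\|g_M\|\ge\rho r-2\Delta\ge\rho r/2 .$$
The set $U=S\setminus\operatorname{supp}x^\natural$ has at least $q$ elements, and $x=e$ on $U$.

Put $l=\lfloor k/2\rfloor$. Below we choose a number $\lambda$ and $J'\in\{1,J\}$ disjoint pairs of sets $E_j\subseteq M$, $O_j\subseteq U$ such that
$$|E_j|=|O_j|\le l,\qquad\|x_{O_j}\|\le t\triangleq3\lambda\Delta/\rho,\qquad\|g_{O_j}\|\le\lambda\Delta .$$
The swap $v_j=-x_{O_j}-t\,g_{E_j}/\|g_{E_j}\|$ is feasible, changes at most $k$ coordinates, and has norm at most $2t$. By (2), the average change of $F_\mu$ over these swaps is at most
$$t\Big[\lambda\Delta-\min_j\|g_{E_j}\|+12K^{J'}\lambda\Delta+\frac{4K\nu'}{J'}\min\{t/\mu,1\}\Big].\tag{8}$$

*Case 1: the $2Jl$ largest entries of $g_M$ carry at least half of $\|g_M\|^2$.* Take $J'=1$ and $\lambda=1$. Let $E_1$ index the $\min\{l,q\}$ largest entries, and let $O_1\subseteq U$ be any set of that size. Then $\|g_{E_1}\|\ge\rho r/(4\sqrt J)$. By $\nu'\le\Delta$ and (3), the bracket in (8) is at most
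$$17K\Delta-\frac{\rho r}{4\sqrt J}\le-\Delta.$$

*Case 2: they carry less than half.* Then $q>2Jl$, and each of those entries has square at least $\|g_M\|^2/(2q)$. Take $J'=J$ and $\lambda=\sqrt{l/q}\ge\sqrt{k/(3s)}$.

Form $E_1,\dots,E_J$, each of size $l$, from those entries. Then $\|g_{E_j}\|\ge\lambda\rho r/4$. Form $O_1,\dots,O_J$ from the $Jl$ smallest entries of $x$ on $U$. Each has square at most $2\|e_S\|^2/q$, so $\|x_{O_j}\|\le t$. Also $\|g_{O_j}\|\le\Delta\sqrt{l/s}\le\lambda\Delta$. By (3), the bracket in (8) is at most
$$\lambda\Big[13K^J\Delta-\frac{\rho r}4+\frac{12K\nu'}J\min\Big\{\frac\Delta{\rho\mu},\sqrt{\frac sk}\Big\}\Big]\le-\lambda\Delta .$$

In both cases some swap decreases $F_\mu$ by at least $t\lambda\Delta=3\lambda^2\Delta^2/\rho\ge3\mu\Delta^2/s$. ∎

### B.3 Proof of Theorem 3.4

**(a)** At a block-$k$ minimum, $g$ vanishes on $S=\operatorname{supp}x$. Lemma 3.1(a) gives $\|e_S\|\le C\delta\tau\le\tau/2$. Hence $r\le\|x^\natural\|+\tau/2$, which is the first claim.

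Suppose that $\theta/\delta$ exceeds a large constant. Take $\Delta=C\delta\ge\nu$ and
$$J=\Big\lfloor\frac{\log(\theta/\delta)}{2\log2K}\Big\rfloor .$$
Then $1\le J\le\log(e/\delta)$ and $J\ge c\log(\theta/\delta)$. Since $\rho r\ge c\theta$, we also have $48(2K)^J\Delta\le C\sqrt{\theta\delta}\le\rho r/2$. By Lemmas 3.1 and 3.2, inequality (3) fails for $\nu'=\nu$. So the second term on its right side exceeds $\rho r/2$, which is (4).

**(b)** Let $x$ be a block-$k$ minimum, and let $\gamma$ be a small absolute constant. We may assume that $c_0$ is small compared with $\gamma^2$. If $\theta>\gamma$, Part (a) gives
$$\gamma\le C\kappa\min\big\{\sqrt{s/k},\ \varepsilon(1+\|x^\natural\|/\mu)\big\}.$$
Either hypothesis, with a sufficiently large constant, contradicts this. Thus $\theta\le\gamma$ and $r\le2\gamma\mu$.

By Lemma A.2(a), the set $I=\{i:|\langle a_i,e\rangle|>\mu\}$ has at most $8\gamma^2m$ elements. The vector $Ae-\mu\psi(Ae)$ is supported on $I$ and is entrywise no larger than $Ae$ in magnitude. Both parts of Lemma A.2 then give
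$$\|\mu g-e\|_{(2s)}\le C\big(\varepsilon+\gamma\sqrt{\log(1/\gamma)}\big)r\le r/96 .$$
Moreover, $\mathcal D(x,v)\le\|Av\|^2/(2m\mu)\le\|v\|^2/\mu$ for $2s$-sparse $v$.

If $r>0$, Lemma 3.2 applies with $\rho=1/\mu$, $K=J=1$, $\nu'=0$ and $\Delta=r/(96\mu)$. It yields a strict decrease, a contradiction. So $x=x^\natural$. Finally, $x^\natural$ is itself a block-$k$ minimum because $F_\mu(x^\natural)=0$. ∎

### B.4 Proof of Theorem 3.5

In this proof, "typically" means with probability at least $1-C/s$.

**Step 1: a criterion.** Suppose that $x$ has support $S$ with $|S|=s$, and that
$$g_S=0,\qquad\|g\|_\infty\le C_2\theta_0/\sqrt s,\qquad\min_{j\in S}|x_j|\ge t/\sqrt s .\tag{9}$$
A feasible move $v$ that inserts $l$ coordinates must delete at least $l$. Therefore
$$\|v\|\ge t\sqrt{l/s},\qquad-\langle g,v\rangle\le C_2\theta_0\sqrt{l/s}\,\|v\|.\tag{10}$$

Suppose also that
$$\mathcal D(x,v)\ge\beta\,\omega(\|v\|)\quad\text{for all $k$-sparse }v.\tag{11}$$
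For $l\le k$, the first inequality in (10) gives $\omega(\|v\|)\ge\sqrt{l/s}\,\|v\|\min\{t/\mu,\sqrt{s/k}\}$. Hence $x$ is a block-$k$ minimum whenever
$$C_2\theta_0\le\beta\min\{\sqrt{s/k},\ t/\mu\}.\tag{12}$$

**Step 2: a planted law.** Steps 2–6 concern Parts (a), (b) and (d). We use quiet planting (Achlioptas & Coja-Oghlan, 2008), with a second moment calculation familiar from sparse signal detection (Ingster et al., 2010).

For $S\subseteq T^c$ with $|S|=s$, let $w^S=t_*\mathbf 1_S/\sqrt s$ and $\tau_1^2=\tau_0^2-t_*^2$. Define a law $\mathbb P_S$ on $(A,b)$ as follows. Draw $A_{T^c}$ and $\xi'$ independent and standard Gaussian. Set
$$b=Aw^S+\tau_1\xi'.$$
Then draw $A_T$ from its conditional law given $b$ in the original model.

For Part (a), take $t_*=0$. Then $\mathbb P_S$ is the original law $\mathbb P$.

For Parts (b) and (d), take $t_*=\tau_0\sqrt{s\log n/(8m)}$. Let $\Lambda_S=d\mathbb P_S/d\mathbb P$. Applying Mehler's expansion to each row gives
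$$\mathbb E\Lambda_S\Lambda_{S'}=\big(1-\langle w^S,w^{S'}\rangle/\tau_0^2\big)^{-m}\le n^{|S\cap S'|/4}.$$
For independent uniform $S,S'$, the overlap is hypergeometric. Its exponential moments are at most those of the corresponding binomial variable. If $p_0\ge6$, then
$$\mathbb E_{S,S'}\,n^{|S\cap S'|/4}\le\exp(2s^2n^{-3/4})\le1+C/s^2 .$$
So the uniform mixture of the laws $\mathbb P_S$ is within total variation distance $C/s$ of $\mathbb P$. It suffices to prove the assertions under each $\mathbb P_S$.

**Step 3: the candidate.** Let $x$ minimize $F_\mu$ over vectors supported on $S$. Then $g_S=0$ and $x=w^S+d$, where $d$ is the Huber regression of $\tau_1\xi'$ on $A_S$. Let $y=Ax-b$.

Almost surely, at least $s$ residuals satisfy $|y_i|<\mu$. Otherwise $g_S=0$ would place a signed sum of the other rows of $A_S$ in the span of fewer than $s$ rows. This is a null event for each of the finitely many choices of rows and signs. It follows that the objective is strictly convex near $d$, so $d$ is unique.

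Let $I$ consist of the first $s$ such indices. Choose $\chi_i\in\{\pm1\}$, as a function of $y_i$, with $\chi_iy_i\le0$.

We use rotation invariance, as in El Karoui et al. (2013). Write $A_S=A^0Q$, where $A^0$ is Gaussian and $Q$ is an independent Haar orthogonal matrix. Then $y$, $I$, $\chi$ and $\|d\|$ depend only on $(A^0,\xi')$, and $d/\|d\|$ is uniform on the sphere.

Given $(A_S,b)$, a column $j\notin S$ is Gaussian with mean $x^\natural_jb/\tau_0^2$ and covariance at most $I_m$. The vector $\psi(y)\in[-1,1]^m$ is determined by $(A_S,b)$, and typically $\|b\|_1\le m\tau_0$. Since $\theta_0\ge\varepsilon$, typically
$$\|g\|_\infty\le\theta_0/\sqrt s+C\sqrt{L/m}\le C_2\theta_0/\sqrt s .\tag{13}$$

**Step 4: the kinks resist every block.** We prove (11) with $\beta=cs/m$ for Parts (a) and (b). Their hypotheses imply
$$2\le k\le c^2\frac{s^2}{mL}\le c^2\frac s{L^2}.\tag{14}$$

Let $u=x^\natural/R$, let $\zeta$ be a fresh standard Gaussian vector, and put $\bar A=A+(\zeta-Au)u^{\mathsf T}$. Then $\bar A_S=A_S$, and $\bar A_{S^c}$ is standard Gaussian and independent of $(A^0,Q,\xi')$. With $\phi(z)=\min\{z_+,1\}$, define
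$$\Phi(v)=\sum_{i\in I}\phi(\chi_i\langle\bar a_i,v\rangle).$$

By (14) and Lemma A.2(b), typically all rows of $A^0$ have norm in $[\sqrt s/2,2\sqrt s]$, and its rows in $I$ form a matrix of operator norm at most $C\sqrt{sL}$. Condition on such $(A^0,\xi')$.

Fix a unit vector $v$. We can write $Qv_S=\|v_S\|\gamma/\|\gamma\|$ and $\bar Av_{S^c}=\|v_{S^c}\|\gamma'$, with $\gamma$ and $\gamma'$ independent standard Gaussian vectors. Replacing $\|\gamma\|$ by $\sqrt s$ changes $\Phi(v)$ by at most $C\sqrt{sL}\,\big|\|\gamma\|-\sqrt s\big|$.

After this replacement, each argument of $\phi$ is a centered Gaussian of variance at least $1/4$. The sum therefore has mean at least $cs$, and it is $C\sqrt{sL}$-Lipschitz in $(\gamma,\gamma')$. Gaussian concentration gives absolute constants $c_1,c_2>0$ with
$$\mathbb P\big(\Phi(v)<4c_1s\big)\le3e^{-c_2s/L}.$$

Take an $(mn)^{-2}$-net of the unit sphere on each support of size $k$. It has at most $e^{CkL}$ points in total. By (14) with $c$ small, typically $\Phi\ge4c_1s$ on the net. Typically, also, all entries of $\bar A$ and of $\zeta-Au$ are $O(\sqrt L)$. Thus $\Phi(v)\ge3c_1s$ for every $k$-sparse unit vector $v$.

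For such $v$ we have $|\langle u,v\rangle|\le\sqrt{k/s}$. Replacing $\bar A$ by $A$ changes each term of $\Phi(v)$ by at most $C\sqrt{kL/s}\le c_1$. Since $\phi\le1$, at least $c_1s$ indices $i\in I$ satisfy $\chi_i\langle a_i,v\rangle\ge c_1$. Lemma A.1(b) now gives (11) with $\beta=cs/m$.

**Step 5: proof of (a).** Typically $\min_i|b_i|\ge\tau_0/m^2$. Some residual is smaller than $\mu$ in magnitude, and the rows of $A_S$ have norm at most $2\sqrt s$. Hence $\|x\|\ge\tau_0/(4m^2\sqrt s)$.

Typically all coordinates of a uniform unit vector in $\mathbb R^s$ exceed $s^{-5/2}$ in magnitude. So
$$\min_{j\in S}|x_j|\ge\frac{\tau_0}{4m^2s^3}\ge\mu .$$
Thus (9) holds with $t=\mu\sqrt s$, and the hypothesis of (a) gives (12).

**Step 6: proof of (b) and (d).** In both parts $\mu\le c\tau_0\le\tau_1$. We first show that typically
$$\|d\|\le t_1\triangleq C_3\tau_1\sqrt{s/m}$$
for a large constant $C_3$.

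Put $u_1=\max\{\mu,t_1\}\le\tau_1$ and $I_0=\{i:|\tau_1\xi'_i|\le u_1\}$. This set is independent of $A_S$, and typically $|I_0|\ge cmu_1/\tau_1\ge cC_3s$. By (5), typically every unit vector $z$ supported on $S$ satisfies
$$\sum_{i\in I_0}\big(\operatorname{sign}(\xi'_i)\langle a_i,z\rangle-2\big)_+\ge c|I_0| .$$
Typically, also, $\|A_S^{\mathsf T}\psi(\tau_1\xi')\|\le2\sqrt{ms}$. The residual at $w^S$ is $-\tau_1\xi'$, so Lemma A.1(c) gives
$$m\big[F_\mu(w^S+t_1z)-F_\mu(w^S)\big]\ge\frac{cmt_1^2}{\tau_1}-2t_1\sqrt{ms}=(cC_3-2)\,t_1\sqrt{ms}>0 .$$
By convexity, $\|d\|\le t_1$.

The direction of $d$ is uniform, so typically $\|d\|_\infty\le C\tau_0\sqrt{\log s/m}$. For a large $p_0$, this is at most half of the planted coefficient $\tau_0\sqrt{\log n/(8m)}$.

In both parts $m\le n$; in (b) this follows from (14). Hence $L\le2\log n$, and (9) holds with $t=t_*/2\ge c\varepsilon\tau_0$. Step 4 and (12) prove (b).

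For (d), every feasible move $v$ is $2s$-sparse. By (10) and Lemma A.2(a),
$$-\langle g,v\rangle\le\frac{C_2\theta_0}t\|v\|^2\le\frac{\|v\|^2}{4\mu}\le\frac{\|Av\|^2}{2m\mu}.$$
Here we apply Lemma A.2 under $\mathbb P$, after transferring the existence of a point satisfying (9) by Step 2.

**Step 7: proof of (c).** Work under the original law, and put $b^0=Ax^\natural+\sigma\xi$. Fix $S\subseteq T^c$ of size $s$ and a set $O$ of $\lfloor\eta m\rfloor$ rows. Let $x=t\mathbf 1_S/\sqrt s$ with $t=c_3\eta\tau_0$.

Let $g'$ be the contribution of the rows outside $O$ to $g_S$. Lemma 3.1(a), applied to those rows, shows that typically
$$\|g'\|\le C(t/\tau_0+\varepsilon)=C(c_3\eta+\varepsilon).$$
Since $|O|\ge CsL$, (5) shows that typically
$$\sum_{i\in O}\min\{|\langle a_i,v\rangle|,1\}\ge c|O|\quad\text{for all $s$-sparse unit vectors }v.\tag{15}$$

The convex set $\{A_{O,S}^{\mathsf T}z:\|z\|_\infty\le1/2\}$ has support function $v\mapsto\frac12\|A_{O,S}v\|_1$. By (15), it contains the ball of radius $c|O|/2$. For small $c_3$ and $\eta\ge C\varepsilon$, it therefore contains $-mg'$. Let $z$ be the least-norm vector with $\|z\|_\infty\le1/2$ and $A_{O,S}^{\mathsf T}z=-mg'$.

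Corrupt the responses by setting $b_i=\langle a_i,x\rangle-\mu z_i$ for $i\in O$. Then $g_S=0$. The residual vector is a function of $(A_S,b^0)$, so the argument for (13) applies with $b^0$ in place of $b$. Thus (9) holds.

All residuals in $O$ lie in $[-\mu/2,\mu/2]$. Lemma A.1(b) and (15) give (11) with $\beta=c\eta$. The hypothesis of (c) now gives (12). ∎

### B.5 Proof of Corollary 3.6

In (a) and (b), both $L$ and $\log(1/\varepsilon)$ are of order $\log s$.

**(a)** We have $\kappa\asymp s/m$, so $s\kappa^2\asymp k_\star$ and $\varepsilon\kappa\asymp\mu_\star$. Apply Theorem 3.4(b), and Theorem 3.5(b) with $\theta_0=\tau_0=1$.

**(b)** Theorem 3.4(a) gives $\tau\le6\sigma$. If $\theta\ge\Theta$, then $\log(\theta/\varepsilon)\ge a\log s$. Inequality (4) and $\theta\le1$ then give $\theta\le C\Theta$. So $r=\theta\tau\le C\sigma\Theta$ in all cases.

For $R=c\sigma\Theta$ and large $s$, we have $\tau_0\ge\sigma$ and $\varepsilon\le\theta_0\le c\Theta$. Theorem 3.5(b) applies.

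**(c)** Here $\delta\asymp\nu\asymp\eta\log(e/\eta)$. If $r>\mu$, then $\theta>1/2$ and $\log(\theta/\delta)\ge c\log(e/\eta)$. Inequality (4) becomes
$$1\le C\eta\min\big\{\sqrt{s/k},\ \eta\log(e/\eta)\,(1+1/\mu)\big\},$$
which contradicts either hypothesis. The converse is Theorem 3.5(c). ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

Integrating Lemma 3.1(a) along the segment from $x^\natural$ to a feasible $x$ gives
$$c\,\frac{r^2}\tau-C\delta r\le F_\mu(x)-F_\mu(x^\natural)\le C\,\frac{r^2}\tau+C\delta r .\tag{16}$$

Let $\mu\ge\sigma$. For feasible points $x,x'$ with errors $r,r'$, we claim that
$$r\le\mu\ \text{ and }\ F_\mu(x')\le F_\mu(x)\quad\Longrightarrow\quad r'\le C(r+\delta\mu).\tag{17}$$
We may assume that $r'$ exceeds a large multiple of $\delta\mu$. Since $\delta$ is small, the term $C\delta r'$ in the lower bound (16) can then be absorbed. With $\alpha=r+\delta\mu\le2\mu$, we obtain
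$$\frac{r'^2}{r'+2\mu}\le\frac{C\alpha^2}{\mu}.$$
Hence $r'^2\le C\alpha r'+C\alpha^2$, which proves (17).

**(a)** Consider a stage with $\mu\ge\sigma$ that starts with error at most $\mu$. By (17), all its iterates have $r\le C\mu$. They therefore satisfy $\rho\mu\ge c$ and, by (16), $|F_\mu(x)-F_\mu(x^\natural)|\le C\mu$.

Apply Lemma 3.2 with $k=2$, $J=1$, $\Delta=C\delta$ and $\nu'=\nu$. There is a constant $C_4$ such that every step from a point with $r>C_4\delta\mu$ decreases $F_\mu$ by at least $\mu\delta^2/(4s)$. So within $Cs/\delta^2$ steps, some iterate has $r\le C_4\delta\mu$.

By (17), all later iterates of the stage have error at most $C\delta\mu\le\mu/2$. The next stage thus starts with error at most its own smoothing parameter, and (a) follows by induction.

**(b)** Inequality (16) holds on $\mathcal E$ for all $\mu>0$. With $\sigma=0$, letting $\mu\to0$ gives
$$F_0(x)-F_0(x^\natural)\ge(c-C\delta)\,r .$$
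So $x^\natural$ is the unique global minimizer. Finally, Lemma A.2(a) gives $F_0(x)-F_0(x^\natural)\le\|Ae\|_1/m\le\sqrt2\,r$, and the rate follows from (a). ∎
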